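# A NESTED CUTTING PLANE ALGORITHM FOR PSEUDOMONOTONE MIXED QUASI VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional mixed quasi variational inequalities with a continuous pseudomonotone operator and a skew-symmetric bifunction whose resolvent can be evaluated. These assumptions imply no inequality of Minty type, and we show that a convergence theorem of Bnouhachem, Noor, Massaq and Zhaohan fails for this reason. We construct a method whose cluster points are solutions, with no Minty condition and no hypothesis on step sizes. Under a standard coercivity condition its iterates are bounded. If, in addition, the operator is Hölder continuous on bounded sets, then in each fixed dimension $n$ a residual $\varepsilon$ is reached after $O(\log^{n+1}(1/\varepsilon))$ evaluations of the operator and the resolvent.

*2020 Mathematics Subject Classification:* 49J40, 65K15, 90C60.

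*Key words and phrases:* Mixed quasi variational inequalities, pseudomonotone operators, resolvent, ellipsoid method, evaluation complexity.

## 1. INTRODUCTION

Variational inequalities are a common language for equilibrium problems in mechanics, economics and optimization, see [6]. In a mixed quasi variational inequality, an operator $T$ is accompanied by a nonsmooth term $\varphi$ which depends on the unknown point. Resolvent methods for this problem were developed in [2, 14]. The main theorem of Bnouhachem, Noor, Massaq and Zhaohan [2, Theorem 3.2] concerns a solvable finite-dimensional problem with $T$ continuous and pseudomonotone and $\varphi$ skew-symmetric. It asserts that the cluster points of their predictors are solutions if the step sizes stay away from zero. No rate is given.

The proof in [2] uses an inequality of Minty type which does not follow from these assumptions, because pseudomonotonicity is lost when a monotone term is added. Elsewhere such an inequality is taken as a hypothesis. This is so for the methods of Solodov and Svaiter [17] and Malitsky [13]. Chorobura, Necoara and Pesquet [5] require the whole sum to be pseudomonotone or to satisfy a weak Minty condition. The ellipsoid method was applied to monotone problems by Lüthi [11]. Bounds polynomial in the dimension and in $\log(1/\varepsilon)$ were recently obtained by Anagnostides, Farina, Sandholm and Zhang [1] and, for inclusions, by Soleymani, Farina and Jaillet [16], again under conditions of Minty type. For a general Lipschitz operator in dimension $n\ge2$, on the other hand, the worst-case number of evaluations grows like a power of $1/\varepsilon$, see [4, 9].

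In this paper we show that, in finite dimension, the Minty condition can be dispensed with. Assuming that the resolvent of $\varphi$ can be evaluated, we give a method all of whose cluster points are solutions. For coercive problems its iterates are bounded. If moreover $T$ is Hölder continuous on bounded sets, it needs $O(\log^{n+1}(1/\varepsilon))$ evaluations in fixed dimension $n$. The monotone operator generated by $\varphi$ may be set-valued, and it need not be strongly monotone or a subdifferential. We know of no published polylogarithmic bound for this class.

After a regularization, the points where the two parts of the problem pull in opposite directions are totally ordered. Each of them carries a hyperplane separating its predecessors from its successors. We search for the hyperplane belonging to a solution, and testing a candidate is a problem of the same kind in one dimension less. Recursion on the dimension is familiar from fixed point computation [7, 15], and learning a half-space from counterexamples by cutting planes is due to Maass and Turán [12]. We also use the classical regularizations of Yosida and Tikhonov.

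## 2. PRELIMINARIES

Let $H$ be a real Hilbert space of finite dimension $n\ge1$, and let $P_K$ be the projection onto a closed convex set $K$. Given $T\colon H\to H$ and $\varphi\colon H\times H\to\mathbb R\cup\{+\infty\}$, the *mixed quasi variational inequality* asks for $u\in H$ with $\varphi(u,u)<\infty$ and
$$\langle Tu,v-u\rangle+\varphi(v,u)-\varphi(u,u)\ge0,\quad\forall\,v\in H.\tag{2.1}$$
Its solution set is denoted by $S^*$. If $\varphi(\cdot,u)$ is the indicator function of a fixed closed convex set $K$, we obtain the classical problem $\mathrm{VI}(T,K)$.

**Definition 2.1.** $T$ is *pseudomonotone* if $\langle Tu,v-u\rangle\ge0$ implies $\langle Tv,v-u\rangle\ge0$. Equivalently,
$$\langle Tu,v-u\rangle>0\quad\text{implies}\quad\langle Tv,v-u\rangle>0.\tag{2.2}$$

**Definition 2.2.** $\varphi$ is *skew-symmetric* if $\varphi(u,v)+\varphi(v,u)\le\varphi(u,u)+\varphi(v,v)$ for all $u,v$.

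Let $Au$ be the subdifferential of $\varphi(\cdot,u)$ at $u$, which is empty if $\varphi(u,u)=\infty$. Then (2.1) reads $0\in Tu+Au$. Adding two subgradient inequalities shows that $A$ is monotone when $\varphi$ is skew-symmetric.

**Definition 2.3.** For $r>0$, the *resolvent* is $J_r=(I+rA)^{-1}$. Thus $u=J_rz$ means
$$\langle u-z,v-u\rangle+r\varphi(v,u)-r\varphi(u,u)\ge0,\quad\forall\,v\in H.$$

This is the characterization on which the proofs in [2] rest, see [2, Lemma 2.1 and (2.3)]. If $\varphi$ does not depend on its second argument, $J_r$ is the usual proximal map. Our standing assumptions are the following.

- $T$ is continuous and pseudomonotone on $H$.
- $\varphi$ is skew-symmetric, and $J_r$ is defined on all of $H$ for every $r>0$.

Thus $A$ is maximal monotone. By [3], its graph is closed, $A_r=(I-J_r)/r$ is monotone and $1/r$-Lipschitz, $A_rz\in A(J_rz)$, and $\|A_rz\|\le\|\xi\|$ for $\xi\in Az$. We place the origin at a point of the range of $J_1$ and fix $\xi^0\in A0$.

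Cost is the number of evaluations of $T$ and of resolvents; arithmetic is exact and is not counted. Accuracy is measured by
$$\operatorname{res}(u)=\operatorname{dist}(0,Tu+Au),$$
which is at least the usual residual $\|u-J_1(u-Tu)\|$.

We call the problem *coercive* if there are $z\in H$ and $R_*\ge0$ such that
$$\langle Tu+\xi,u-z\rangle\ge0\quad\text{whenever }\|u\|\ge R_*,\ \xi\in Au.\tag{2.3}$$
This holds, for example, if $\{u:\varphi(u,u)<\infty\}$ is bounded. A much stronger requirement is the Minty condition
$$S^*\neq\emptyset\quad\text{and}\quad\langle Tu+\xi,u-z\rangle\ge0\quad\forall\,z\in S^*,\ u\in H,\ \xi\in Au.\tag{2.4}$$
By skew-symmetry, (2.4) would follow from the step leading to [2, (3.16)]. That step is not valid in general, and neither is [2, Theorem 3.2].

**Example 2.1.** Let $f\colon\mathbb R\to\mathbb R$ be odd, continuous and affine on $[0,\frac14]$ and $[\frac14,\frac34]$, with $f(\frac14)=-\frac12$ and $f=1$ on $[\frac34,\infty)$. Put $T=f+2$ and $\varphi(v,u)=-2v$. Then $T$ is positive, hence pseudomonotone, $S^*=f^{-1}(0)\ne\emptyset$, and (2.3) holds.

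Run [2, Algorithm 3.1] with, in its notation, $u^0=\frac14$, $\mu^2=\frac74$, $\tau=\frac12$ and $\epsilon<\frac12$. One finds $\tilde u^0=\frac34$, $\bar u^0=-\frac14$, $r_1=\frac74$ and $r_2=\frac12$. Hence $u^1=-\frac14$ and $\rho_1=1$. By symmetry, $\rho_k=1$ and $\tilde u^k=(-1)^k\frac34$ for all $k$. Neither cluster point is a solution.

We need two known results.

**Lemma 2.1.** [6, 10] *Let $K$ be nonempty, compact and convex. Then $\mathrm{VI}(X,K)$ is solvable for every continuous $X$. The solution set of $\mathrm{VI}(T,K)$ is the compact convex set $\{z\in K:\langle Tx,x-z\rangle\ge0\ \ \forall x\in K\}$.*

In the ellipsoid method, a *cut* with a vector $q\ne0$ at the current centre $c$ discards the points $z$ with $\langle q,z-c\rangle>0$. The remaining half of the ellipsoid is then enclosed in an ellipsoid of least volume.

**Lemma 2.2.** [8] *Let the method start from a ball of radius $\sigma_0$ in dimension $m\ge1$. If a ball of radius $\sigma$ inside it survives $N$ cuts, then $N\le2m(m+1)\ln(\sigma_0/\sigma)$.*

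We now regularize $T$. Fix $R\ge1$ and $0<r\le1/(100(R+2))$, and put
$$\Omega=\{x:\|x\|\le R+2\},\qquad\kappa=r^4,\qquad\theta=r^5,$$
$$\Phi(x,y)=\|x-y\|^2+\kappa\|y\|^2,\qquad K(y)=\{x\in\Omega:\Phi(x,y)\le r^2\}.$$
Note that $\operatorname{diam}\Omega\le1/(50r)$. Let $Z$ be the solution set of $\mathrm{VI}(T,\Omega)$. To each $y\in H$ we attach a point $x(y)\in\Omega$.

- $y$ is *outer* if $\Phi(P_\Omega y,y)\ge r^2$. Then $x(y)=P_\Omega y$.
- $y$ is *inner* if it is not outer and $K(y)$ meets $Z$. Then $x(y)=P_Zy$.
- Otherwise $y$ is *middle*, and $x(y)$ is a solution of $\mathrm{VI}(T,K(y))$.

If $y$ is not outer, then $x(y)$ solves $\mathrm{VI}(T,K(y))$. Moreover, $K(y)$ has interior points and is the intersection of $\Omega$ with a ball about $y$ of radius between $r/2$ and $r$. If $y$ is middle, the multiplier of this ball at $x=x(y)$ is positive, since $x\notin Z$. Hence, for some $c>0$,
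$$\Phi(x,y)=r^2,\qquad\langle Tx,z-x\rangle\ge c\langle y-x,z-x\rangle\quad\forall\,z\in\Omega.\tag{2.5}$$

Define
$$Gy=(1+\kappa)y-x(y).$$
Expanding the quadratic form $\Phi$ at $(x,y)$, where $x=x(y)$, shows that $\Phi(x',y')\le\Phi(x,y)$ implies
$$\langle Gy,y'-y\rangle+\tfrac12\Phi(x'-x,y'-y)\le\langle y-x,x'-x\rangle.\tag{2.6}$$
For any operator $X$ we write $D_X(y,y')^2=\|y-y'\|^2+\|Xy-Xy'\|^2$.

**Lemma 2.3.** *For any $y_1,\dots,y_m\in H$ there are weights $\alpha_j\ge0$ with sum $1$ such that*
$$\sum_j\alpha_j\big[\langle Gy_i,y_j-y_i\rangle+\theta D_G(y_i,y_j)^2\big]\le0,\quad i=1,\dots,m.$$

*Proof.* Put $x_i=x(y_i)$ and $\Phi_i=\Phi(x_i,y_i)$. We choose weights such that, for every $i$,
$$\Phi_j\le\Phi_i\ \text{ if }\alpha_j>0,\qquad\Big\langle y_i-x_i,\sum_j\alpha_jx_j-x_i\Big\rangle\le0.$$
For outer $y_i$ the second inequality holds for any weights, since $x_i=P_\Omega y_i$.

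If some point is inner, put all the weight on an inner point with least $\Phi_j$. The second inequality follows from $x_i=P_Zy_i$ for inner $y_i$, and from Lemma 2.1 and (2.5) for middle $y_i$. If no point is inner but some are middle, let $\sum_j\alpha_jx_j$ solve the variational inequality for $T$ on the convex hull of the $x_j$ with $y_j$ middle. Lemma 2.1 and (2.5) apply again. If all points are outer, put all the weight on one with least $\Phi_j$. The first inequality is clear in each case.

Finally, $Q=\Phi(x_j-x_i,y_j-y_i)$ satisfies $\kappa\|y_j-y_i\|^2\le Q$ and $\|Gy_j-Gy_i\|^2\le2Q$. So $\theta D_G(y_i,y_j)^2\le Q/2$, and it remains to average (2.6). □

We may be unable to approximate $G$ at every point. The next notion describes points where we can.

**Definition 2.4.** A point $y$ is *$\sigma$-visible* if it is outer, or if there is a closed ball $V\subset\Omega$ of radius at least $\sigma>0$ with $\langle Tx,x-z\rangle>0$ for all $x\in K(y)$ and $z\in V$.

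An inner point is never visible, as one sees by taking $x\in Z\cap K(y)$.

**Lemma 2.4.** *Let $y$ be $\sigma$-visible and $\langle Gy,y'-y\rangle+\frac\kappa2\|y'-y\|^2\ge\gamma$, where $0<\gamma\le1$. Then $y'$ is $\frac12\gamma^2r^2\sigma$-visible.*

*Proof.* We may assume that $y'$ is not outer. Let $x=x(y)$ and $x'\in K(y')$. As $y$ is not inner, (2.6) gives $\langle y-x,x'-x\rangle\ge\gamma$. Thus $x\neq P_\Omega y$, and $y$ is middle. Let $V$ be its ball, take $z\in V$, and put
$$s=\gamma/2,\qquad t=\gamma r^2,\qquad e=(x'-x)+s(z-x),\qquad q=x+te.$$
Then $\langle y-x,e\rangle\ge\gamma/2$ and $\|e\|\le1/r$, so $\|q-y\|\le\|x-y\|$. Also $q$ is a convex combination of $x,x',z$ with positive weights. Hence $q\in K(y)$, and therefore $\langle Tq,z-q\rangle<0$.

By (2.5) and (2.2), also $\langle Tq,x-q\rangle<0$. It follows that $\langle Tq,x'-q\rangle>0$, and (2.2) gives $\langle Tx',x'-q\rangle>0$. Now
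$$x'-q=(1-t)(x'-\bar z),\qquad\bar z=x+\frac{ts}{1-t}(z-x).$$
As $z$ runs through $V$, the point $\bar z$ runs through a ball in $\Omega$ which is independent of $x'$ and has radius at least $ts\sigma$. □

**Lemma 2.5.** *Let $0<\eta\le r$ and $N=\lfloor10n(n+1)\ln(1/\eta)\rfloor+1$. There is a deterministic procedure which, given $y$, evaluates $T$ at most $N$ times and either fails or returns $\hat Gy$ with $\|\hat Gy-Gy\|\le\eta$. It does not fail if $y$ is $\eta$-visible.*

*Proof.* For outer $y$ the value $Gy$ is explicit. Otherwise make $N$ cuts, starting from the ball of radius $r$ about $y$. At a centre $c\notin K(y)$ cut with $c-P_{K(y)}c$. At a centre $c\in K(y)$ cut with $Tc$, and fail if $Tc=0$. The surviving points of $K(y)$ form a convex set $Q$, which contains $x(y)$ by Lemma 2.1. If $\operatorname{diam}Q\le\eta$, return $(1+\kappa)y-q$ for some $q\in Q$. Otherwise fail.

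Let $y$ be $\eta$-visible with ball $V$. Then $T$ has no zero in $K(y)$, and $V$ survives all cuts made with $T$. Suppose that two points of $Q$ are more than $\eta$ apart. Their midpoint $q$ lies at depth at least $\eta^2/(8(R+2))\ge r\eta^2$ in both balls defining $K(y)$. Hence the ball $q+r^2\eta^2(V-q)$ lies in $K(y)$ and, by convexity, in $Q$. Its radius is at least $\eta^5$, contrary to Lemma 2.2. □

## 3. MAIN RESULTS

We present two algorithms. The first solves a regularized problem to a given accuracy. The second chooses its parameters adaptively and solves (2.1).

Let $\mu,\tau\in(0,1]$, let $M=\max\{1,\max_\Omega\|T\|\}$, and let $\omega$ be the modulus of continuity of $T$ on $\Omega$. Up to and including Theorem 3.1 we assume
$$100r\le\min\{\mu,\tau,1/(R+2)\},\tag{3.1}$$
$$r(M+\|\xi^0\|)\le1,\qquad\omega(2r)\le\tau/4.\tag{3.2}$$
With $P$ the projection onto $\{\|w\|\le R\}$, put
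$$B=A_r+\mu I+r^{-1}(I-P).$$
Thus $Bw=A_rw+\zeta(w)w$, where $\zeta(w)\ge\mu$, with equality for $\|w\|\le R$. Since $\langle A_rw,w\rangle\ge-\|\xi^0\|\|w\|$, we have
$$\|Bw\|\ge M\quad\text{for }\|w\|\ge R+1.\tag{3.3}$$
The operator $B$ is $3/r$-Lipschitz and $r$-strongly monotone, so
$$\langle By-By',y-y'\rangle\ge2\theta D_B(y,y')^2.\tag{3.4}$$
By this and Lemma 2.3 with $m=2$, both $X=B$ and $X=G$ satisfy
$$\min\{\langle Xy,y'-y\rangle,\langle Xy',y-y'\rangle\}\le-\theta D_X(y,y')^2.\tag{3.5}$$
Both also satisfy $\|Xy\|\le(1+\|y\|)/(2\theta)$, so (3.5) shows that $G$ is continuous. We use the constants
$$\Lambda_d=\theta^{-3(n+1-d)},\qquad\delta_{n+1}=\beta=\theta^{3n+5},\qquad\delta_d=\delta_{d+1}^{24}\quad(0\le d\le n),$$
$$\eta=\delta_0^4,\qquad\ell=\lceil12(n+1)(n+2)\ln(1/\eta)\rceil.$$
Let $\hat G$ be given by Lemma 2.5, and put $\hat B=B$. Every point at which the algorithm evaluates $B$ or $\hat G$ satisfies $1+\|y\|\le\Lambda_0$. For such points,
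$$1+\|y\|,\ \|Xy\|,\ \|\hat Xy\|\le\theta/\beta,\qquad\|Xy-Xy'\|^2\le\|y-y'\|/\beta.\tag{3.6}$$

A *flat* is an affine subspace $L$ of some dimension $d$ which contains a point $c$ with $1+\|c\|\le\Lambda_{d+1}$. Let $\pi_L$ be the orthogonal projection onto $L-L$. An affine function $\langle p,\cdot\rangle+p_0$ on $L$, where $p\in L-L$, is identified with the vector $(p,p_0)$ of a Euclidean space of dimension $d+1$.

A *node* on $L$ is a pair $(w,\lambda)\in L\times[0,1]$ with $1+\|w\|\le\Lambda_0$ such that $\hat Gw$ is defined and
$$\|\pi_LF(w,\lambda)\|\le\delta_d,\qquad F(w,\lambda):=\lambda\hat Gw+(1-\lambda)Bw.$$
We often denote a node by its point, and distances between nodes are distances between their points. Put
$$h_w(y)=\langle Bw-\hat Gw,y-w\rangle,$$
and write $w\prec w'$ if $h_w(w')>0$.

Each node has a *colour*, left or right. A node on $H$ is *left* if
$$\|w\|\le R+1\quad\text{and}\quad\|Tw\|>\|Bw\|+\tau.\tag{3.7}$$
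Every other flat arises as a hyperplane in a larger flat, with a chosen unit normal $\nu$. A node on it is *left* if $\langle F(w,\lambda),\nu\rangle>0$. All other nodes are *right*.

**Algorithm 3.1**

**Step 1.** Compute $a=\mathrm{End}(H,B)$. If $a$ violates (3.7), return $a$.

**Step 2.** Compute $b=\mathrm{End}(H,G)$. If an evaluation of $\hat G$ fails, let $b$ be the point where it fails. In either case call $b$ *exceptional*.

**Step 3.** Return the point of the left node delivered by $\mathrm{Search}(H,a,b)$.

**Procedure** $\mathrm{End}(L,X)$. If $d=0$, return the only point of $L$. Otherwise run the ellipsoid method in $L$ from the ball $L_0=\{w\in L:1+\|w\|\le\Lambda_d\}$. At a centre $w\notin L_0$, cut with $w-P_{L_0}w$. At a centre $w\in L_0$, return $w$ if $\|\pi_L\hat Xw\|\le\delta_0$, and otherwise cut with $\pi_L\hat Xw$.

**Procedure** $\mathrm{Search}(L,a,b)$. Here $\delta=\delta_{d+1}$.

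**S1.** Set $u=(a,0)$ and $W=\{u\}$. If $L\ne H$, process the node $(b,1)$ by the rules of S4. Start the ellipsoid method in the space of affine functions on $L$, from the ball of radius $\delta^{-2}$ about $0$.

**S2.** Let $h$ be the current centre. If $h(a)\ge0$, set $y=a$, call it *past* and go to S5. Otherwise, if $h(b)\le0$, set $y=b$, call it *future* and go to S5.

**S3.** Let $\Pi=\{w\in L:h(w)=0\}$, with the normalized gradient of $h$ as its normal $\nu$. Compute $a'=\mathrm{End}(\Pi,B)$ and $b'=\mathrm{End}(\Pi,G)$.

1) If $(a',0)$ is right on $\Pi$, set $y=(a',0)$.

2) Otherwise, if $(b',1)$ is left on $\Pi$, set $y=(b',1)$.

3) Otherwise let $(w,\lambda)$ and $(w',\lambda')$ be delivered by $\mathrm{Search}(\Pi,a',b')$. Choose $t\in[0,1]$ with $\langle tF(w,\lambda)+(1-t)F(w',\lambda'),\nu\rangle=0$, and set $y=(w,t\lambda+(1-t)\lambda')$.

For $L=H$ there are two exceptions. In case 2) we set $y=b'$. If an evaluation of $\hat G$ fails anywhere during S3, all inner calls are ended and $y$ is the point of failure. In both situations we call $y$ *exceptional* and *future*, and go to S5.

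**S4.** Regard $y$ as a node on $L$, with its colour on $L$.

1) If $W$ contains a node of the other colour within distance $\delta^4$ of $y$, stop and deliver these two nodes.

2) Otherwise, if $W$ contains a node within distance $\delta^{23}$ of $y$, call $y$ past or future as that node is.

3) Otherwise add $y$ to $W$. If $y$ is left and is the immediate successor of $u$ in $(W,\prec)$, set $u:=y$.

A member $w$ of $W$ is *past* if $w\preceq u$, and *future* otherwise.

**S5.** Make the cut which keeps $\{g:g(y)\le h(y)\}$ if $y$ is past, and $\{g:g(y)\ge h(y)\}$ if $y$ is future. Go to S2.

The set $\Pi$ is a flat because it meets the segment $[a,b]$. Every point $y$ produced in S3 lies on $\Pi$, including the exceptional ones. The following lemmas show that all instructions can be carried out and that all loops are finite.

**Lemma 3.1.** *Unless an evaluation of $\hat G$ fails, $\mathrm{End}(L,X)$ stops within $\ell$ passes.*

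*Proof.* Let $d\ge1$, and let $c\in L$ satisfy $1+\|c\|\le\Lambda_{d+1}$. If $\|w-c\|>\Lambda_{d+1}/\theta^2$, then $\|Xc\|<\theta\|w-c\|$, and (3.5) forces $\langle Xw,c-w\rangle<0$. Applying Lemma 2.1 on a larger ball of $L$ about $c$, we obtain $w^*\in L$ with $\pi_LXw^*=0$ and $1+\|w^*\|\le\Lambda_d/2$.

If a centre $w\in L_0$ is not returned, then $\|Xw-Xw^*\|\ge\delta_0/2$. So (3.5) gives $\langle Xw,w-w^*\rangle\ge\theta\delta_0^2/4$. For $z\in L$ with $\|z-w^*\|\le\eta$, (3.6) yields
$$\langle\hat Xw,w-z\rangle\ge\theta\delta_0^2/4-3\theta\eta/\beta>0.$$
Thus a ball of radius $\eta$ survives. The radius of $L_0$ is at most $1/\eta$, and Lemma 2.2 applies. □

Since $F=Bw-\lambda(Bw-\hat Gw)=\hat Gw+(1-\lambda)(Bw-\hat Gw)$, a node $(w,\lambda)$ on $L$ satisfies, for all $y\in L$,
$$\begin{aligned}|\langle Bw,y-w\rangle-\lambda h_w(y)|&\le\delta_d\|y-w\|,\\ |\langle Gw,y-w\rangle+(1-\lambda)h_w(y)|&\le2\delta_d\|y-w\|.\end{aligned}\tag{3.8}$$

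**Lemma 3.2.** *On a set of nodes on $L$ with mutual distances greater than $\delta_{d+1}^{23}$, the relation $\prec$ is a strict total order, and $w\prec w'$ implies*
$$h_w(w')\ge\tfrac\theta2\|w-w'\|^2,\qquad h_{w'}(w)\le-\tfrac\theta2\|w-w'\|^2.\tag{3.9}$$
*A node with $\lambda=1$ is the last one.*

*Proof.* For nodes $(w_i,\lambda_i)$ of the set, put $h_{ij}=h_{w_i}(w_j)$ and $\rho_{ij}=\|w_i-w_j\|$. For $i\ne j$ we have $\delta_d\le\theta\rho_{ij}/4$. Combining (3.8) with (3.4), and with (3.5) for $G$, gives
$$\lambda_ih_{ij}+\lambda_jh_{ji}\le-\theta\rho_{ij}^2,\qquad\max\{(1-\lambda_i)h_{ij},(1-\lambda_j)h_{ji}\}\ge\tfrac\theta2\rho_{ij}^2.\tag{3.10}$$
Thus one of $h_{ij},h_{ji}$ is at least $\theta\rho_{ij}^2/2$, and the other is at most $-\theta\rho_{ij}^2/2$. If $\lambda_j=1$, the positive one is $h_{ij}$.

It remains to exclude cycles of length three. Take the weights of Lemma 2.3 for three nodes. By (3.8),
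$$(1-\lambda_i)\sum_j\alpha_jh_{ij}\ge\frac\theta2\sum_j\alpha_j\rho_{ij}^2,$$
so $\sum_j\alpha_jh_{ij}>0$ whenever $\alpha_i<1$. If all three weights were less than $1$, then (3.10) would give
$$0\le\sum_i\alpha_i\lambda_i\sum_j\alpha_jh_{ij}\le-\theta\sum_{i<j}\alpha_i\alpha_j\rho_{ij}^2<0.$$
Hence some $\alpha_j$ equals $1$, and both other nodes precede $w_j$. □

**Lemma 3.3.** *Every non-exceptional $y$ produced in* S3 *is a node on $L$.*

*Proof.* Write $(X,e,e')=(B,a,a')$ in case 1) and $(X,e,e')=(G,b,b')$ in case 2). Since $h(a)<0<h(b)$, in both cases $\langle\hat Xe',\nu\rangle\langle\nu,e-e'\rangle\ge0$. Together with $\|\pi_\Pi\hat Xe'\|\le\delta_0$, this gives
$$\langle Xe',e-e'\rangle\ge-2\delta_0\|e-e'\|.\tag{3.11}$$
This inequality holds in the exceptional case 2) as well.

In the non-exceptional cases $\|\pi_L\hat Xe\|\le\delta_0$, so (3.11) also holds with $e$ and $e'$ interchanged. By (3.5), $D_X(e,e')\le2\delta_0/\theta$. Therefore
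$$\|\pi_L\hat Xe'\|\le\delta_0+2\eta+2\delta_0/\theta\le\delta_1\le\delta_d.$$

In case 3) the number $t$ exists because the two nodes have different colours on $\Pi$. Moreover $\|w-w'\|\le\delta_d^4$, so (3.6) gives $\|F(w,\lambda')-F(w',\lambda')\|\le\delta_d^{3/2}+2\eta$. As $F$ is affine in $\lambda$, the choice of $t$ yields $\|\pi_LF(y)\|\le\delta_{d-1}+\delta_d^{3/2}+2\eta\le\delta_d$. □

**Lemma 3.4.** *Every point satisfying* (3.7) *is $r$-visible, so $\hat G$ is defined there. If $u$ is a left node on $H$ and $y$ is exceptional, then $h_u(y)\ge\theta^2/4$.*

*Proof.* Let $u$ satisfy (3.7), put $e=Tu/\|Tu\|$, and let $V\subset\Omega$ be the ball of radius $r$ about $u-6re$. Let $\|y-u\|\le r$, $x\in K(y)$ and $z\in V$. Then $\|x-z-6re\|\le3r$, and $\|Tx-Tu\|\le\|Tu\|/4$ by (3.2). Hence
$$\langle Tx,x-z\rangle\ge\|Tu\|\,(6r-3r-9r/4)>0.$$
So all points within distance $r$ of $u$ are $r$-visible. Applying Lemma 2.4 with $\gamma=\theta^2$ to the points farther away, we conclude that
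$$\langle Gu,y-u\rangle\ge-\theta^2\quad\text{implies that $y$ is $\theta^5$-visible.}\tag{3.12}$$

A point of failure is not $\eta$-visible, by Lemma 2.5. Neither is the point $b$ of Step 2 when no failure occurs. Indeed, in that case $\|Gb\|\le2\delta_0$, so $\|b\|\le1/(50r)$ and $\|b-x(b)\|\le r^3$. Then $\Phi(x(b),b)<r^2$, and $b$ is inner. By (3.12), all these points satisfy $\langle Gu,y-u\rangle<-\theta^2$.

Now let $b'$ be exceptional through case 2), and suppose that $\langle Gu,b'-u\rangle\ge-\theta^2/2$. Then $b'$ is $\theta^5$-visible. Also $\langle Gu,b'-b\rangle>\theta^2/2$, so $\|b-b'\|\ge\beta^2$ by (3.6). From (3.11),
$$\langle Gb',b-b'\rangle+\tfrac\kappa2\|b-b'\|^2\ge\beta^5.$$
By Lemma 2.4, $b$ is $\beta^{11}$-visible. This is impossible, since $\eta\le\beta^{11}$.

Thus $\langle Gu,y-u\rangle<-\theta^2/2$ for every exceptional $y$. For a left node $(u,\lambda)$, (3.8) and (3.6) now give $(1-\lambda)h_u(y)\ge\theta^2/4$. □

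**Lemma 3.5.** *Every call of $\mathrm{Search}$ which is not ended by a failure stops within $\ell$ passes. In particular, the call on $H$ stops.*

*Proof.* We use induction on $d$. In every call $(a,0)$ is left, and for $L\ne H$ the node $(b,1)$ is right. If $d=0$, then $a=b$ and the call stops in S1.

Let $d\ge1$. By Lemmas 3.2 and 3.3, $W$ is totally ordered. The rules of S4 keep $u$ left and keep its immediate successor, if there is one, right. No member of $W$ ever changes between past and future, because $u$ moves only to a newly inserted immediate successor. Thus $a$ is always past. For $L\ne H$, the node $b$ is future by the last assertion of Lemma 3.2. This agrees with S2.

Consider the moment after $N$ cuts, with the current $u$. Past members $w$ of $W$ satisfy $h_u(w)\le0$. Let $w$ be a future member, and let $v\preceq w$ be the immediate successor of $u$. Since the call has not stopped, $\|u-v\|>\delta^4$. By (3.9),
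$$h_v(w)-h_v(u)\ge\theta\delta^8/2.$$
The functions $h_u,h_v$ are Lipschitz with constant $2\theta/\beta\le1/\delta$. Hence $\|w-u\|\ge\beta\delta^8/4\ge\delta^{10}$, and (3.9) gives $h_u(w)\ge4\delta^{21}$. By Lemma 3.4, the same bound holds at exceptional points.

Every other point used in a cut is within $\delta^{23}$ of a member of $W$ on the same side. Consequently the function
$$g_0=h_u-2\delta^{21}$$
is at most $-\delta^{21}$ at all past points used so far, and at least $\delta^{21}$ at all future ones.

By (3.6), $\|g_0\|\le\delta^{-2}/2$, and every $g$ with $\|g-g_0\|\le\delta^{22}$ is nonpositive at these past points and nonnegative at these future points. At each cut, the centre satisfied $h(y)\ge0$ if $y$ was past and $h(y)\le0$ if $y$ was future. So all such $g$ have survived. Lemma 2.2 gives $N\le48(d+1)(d+2)\ln(1/\delta)<\ell$. □

We can now bound the error and the cost of Algorithm 3.1.

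**Theorem 3.1.** *Under the standing assumptions and* (3.1)–(3.2)*, Algorithm 3.1 returns a point $w$ with*
$$\|w\|\le R+1,\qquad\|Tw+Bw\|\le3\tau.$$
*It uses at most $3(n+1)\ell^{n+1}=2^{O(n^2)}\ln^{n+1}(1/r)$ evaluations of $T$ and $J_r$.*

*Proof.* In Step 1 we have $\|Ba\|\le\delta_0$, so $\|a\|<R+1$ by (3.3). If $a$ is returned, then $\|Ta+Ba\|\le\tau+2\delta_0$.

Otherwise we obtain a left node $(w,\lambda)$ and a right node $w'$ on $H$ with $\|w-w'\|\le\beta^4$. We have $\|Tw'\|\le\|Bw'\|+\tau$; when $\|w'\|>R+1$ this follows from (3.3). Hence
$$0\le\|Tw\|-\|Bw\|\le\tau+\omega(2r)+3\beta^4/r\le3\tau/2.\tag{3.13}$$
The point $w$ is visible and not outer, so it is middle. As $x=x(w)$ is interior to $\Omega$, (2.5) gives $Tx=\|Tx\|e$, where $e=(w-x)/\|w-x\|$. Put $p=Bw-\hat Gw$. The definition of a node yields
$$\|Bw-\lambda p\|\le\delta_n,\qquad\|(1-\lambda)p+(w-x)\|\le\kappa\|w\|+2\delta_n\le r^3/50.$$
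Since $\|w-x\|\ge r/2$, we get $p\ne0$ and $\big\|p/\|p\|+e\big\|\le r^2/10$. As $\|Bw\|\le M\le1/r$, it follows that
$$\big\|Bw+\|Bw\|e\big\|\le2\delta_n+(M+1)r^2/10\le r.$$
Together with (3.13) and $\|Tw-Tx\|\le\tau/4$, this gives
$$\|Tw+Bw\|\le\|Tw-Tx\|+\big|\|Tx\|-\|Bw\|\big|+r\le2\tau+r\le3\tau.$$

Let $E_d$ be the largest number of values of $B$, $\hat G$ and $T$ requested by a call of Search in dimension $d$. Lemmas 3.1 and 3.5 give $E_1\le3\ell$ and $E_d\le\ell(3\ell+E_{d-1})$ for $d\ge2$. Hence $E_n\le3n\ell^n$. Steps 1 and 2 add at most $3\ell$ values. By Lemma 2.5, each value costs at most $\ell$ evaluations. Finally, $\ln(1/\eta)=20(3n+5)24^{n+1}\ln(1/r)$. □

Condition (3.2) involves quantities which are usually unknown. The next method does not need them.

**Algorithm 3.2**

**Step 1.** Set $R_0=1$ and $k=0$.

**Step 2.** Put $\mu=\mu_k=2^{-2^k}$, $\tau=\mu^2/4$ and $R=R_k$. Try in turn the values $r=\mu^{2^j}$, $j=1,2,\dots$, which satisfy (3.1).

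1) Run Algorithm 3.1. Abandon the run if a loop needs more than $\ell$ passes or an instruction cannot be carried out.

2) If the run returns $w$, put $u=J_rw$, and go to Step 3 if
$$\|u-w\|\le1,\qquad\|Tu+A_rw+\zeta(w)u\|\le\mu^2.\tag{3.14}$$

**Step 3.** Set $u^k=u$. Put $R_{k+1}=R_k+1$ if $\|w\|>R_k$, and $R_{k+1}=R_k$ otherwise. Increase $k$ by one and go to Step 2.

The following theorem is our main result.

**Theorem 3.2.** *Let $\dim H=n$, let $T$ be continuous and pseudomonotone, and let $\varphi$ be skew-symmetric with everywhere defined resolvents.*

(i) *Algorithm 3.2 is well defined, and every cluster point of $\{u^k\}$ solves* (2.1).

(ii) *If* (2.3) *holds, then $\{u^k\}$ is bounded, $\operatorname{dist}(u^k,S^*)\to0$, and $\operatorname{res}(u^k)=O(2^{-2^k})$.*

(iii) *If* (2.3) *holds and $T$ is Hölder continuous on bounded sets, then an iterate with $\operatorname{res}(u^k)\le\varepsilon$ is reached after*
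$$O\big(\log^{n+1}(1/\varepsilon)\big)$$
*evaluations of $T$ and of resolvents. The constant depends on $n$, on $\|\xi^0\|$, on $\|z\|$ and $R_*$, and on a bound and the Hölder data of $T$ on a ball determined by $\|z\|$ and $R_*$.*

(iv) *If* (2.4) *holds, then $\{u^k\}$ converges to the solution of least norm.*

*Proof.* (i) Fix $k$. For small $r$, (3.1) and (3.2) hold, so the run is not abandoned and its output satisfies Theorem 3.1. Taking the inner product of $Tw+Bw$ with $w$ gives $\zeta(w)\|w\|\le M+\|\xi^0\|+1$. Recall that $\zeta(w)=\mu$ if $\|w\|\le1$. Hence both $\zeta(w)$ and $\|A_rw\|$ are at most $M_1=2M+\|\xi^0\|+2$, and $\|u-w\|\le rM_1$. Thus (3.14) holds as soon as, in addition,
$$\omega(rM_1)+rM_1^2\le\tau.\tag{3.15}$$
So Step 2 is finite.

Call $k$ *regular* if $R_{k+1}=R_k$. For such $k$ we have $\zeta(w)=\mu_k$. Since $A_rw\in Au^k$, (3.14) gives
$$\operatorname{res}(u^k)\le\mu_k(1+\|u^k\|).\tag{3.16}$$
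At every other index, $\|u^k\|>R_k-1$ and the radius increases by one. A bounded subsequence therefore contains only finitely many irregular indices. Now (3.16), the continuity of $T$ and the closedness of the graph of $A$ prove (i).

(ii) If $\|u^k\|\ge R_*$, then (2.3), (3.14) and $\zeta(w)\ge\mu_k$ give
$$\langle u^k,u^k-z\rangle\le\mu_k\|u^k-z\|,\tag{3.17}$$
whence $\|u^k-z\|\le\|z\|+1$. Thus $\|u^k\|\le U:=\max\{R_*,2\|z\|+1\}$ for all $k$. It follows that $R_k\le U+2$ and that at most $U+1$ indices are irregular. The assertions follow from (i) and (3.16).

(iii) All the balls $\Omega$ lie in the ball of radius $U+4$. Hence there are $c_1,c_2>0$, independent of $k$, such that (3.1), (3.2) and (3.15) hold whenever $r\le c_1\mu_k^{c_2}$. As $\mu_k\le\frac12$, Step 2 always ends with $j\le j_0$, where $j_0$ does not depend on $k$.

The count in Theorem 3.1 also applies to abandoned runs, and $\ln(1/r)=2^{j+k}\ln2$. So $u^0,\dots,u^k$ cost $O(2^{k(n+1)})$ evaluations in total. By (3.16) and the bound on the number of irregular indices, $\operatorname{res}(u^k)\le\varepsilon$ for some $k$ with $2^k=O(\log(1/\varepsilon))$.

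(iv) Now (ii) applies, and (3.17) holds for all $k$ and all $z\in S^*$. Every cluster point $\bar u$ lies in $S^*$ and satisfies $\langle\bar u,\bar u-z\rangle\le0$. That is, $\|z\|^2\ge\|\bar u\|^2+\|z-\bar u\|^2$ for all $z\in S^*$. So $\bar u$ is the unique solution of least norm, and the bounded sequence converges to it. □

**Remark 3.1.** Part (i) gives the conclusion of [2, Theorem 3.2], for a different method, with no hypothesis on step sizes. Under the Minty condition (2.4), part (iv) gives convergence of the whole sequence. Parts (ii) and (iii) also cover problems without any Minty point, such as Example 2.1. In the setting of (iii), the residual after $N$ evaluations is $O(\exp(-cN^{1/(n+1)}))$ for some $c>0$, which decays faster than every power of $N$.

**Remark 3.2.** In (iii), coercivity cannot be replaced by the existence of a solution in a known ball. On $\mathbb R$, take $\varphi(v,u)=-v$ and $Tu=1+\min\{2\varepsilon,|u-s|\}$ with unknown $s\in[0,1]$. This operator is pseudomonotone and $1$-Lipschitz, and $\operatorname{res}(u)\le\varepsilon$ only if $|u-s|\le\varepsilon$. The answer $1+2\varepsilon$ excludes only an interval of length $4\varepsilon$ for $s$. So a deterministic method needs at least $1/(4\varepsilon)-1$ evaluations in the worst case. For $n\ge2$, pseudomonotonicity cannot be omitted either, by the lower bounds for Lipschitz fixed point problems in [4, 9].

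## 4. CONCLUSIONS

We have given a resolvent method for finite-dimensional mixed quasi variational inequalities with a continuous pseudomonotone operator and a skew-symmetric bifunction. Its cluster points are solutions without any Minty condition. For coercive problems with an operator that is Hölder continuous on bounded sets, it needs polylogarithmically many evaluations in each fixed dimension. The constants grow quickly with $n$, and we make no claim of practical efficiency. Under a Minty condition, the methods of [1, 16] depend much better on $n$. We do not know whether a bound polynomial in both $n$ and $\log(1/\varepsilon)$ holds under the assumptions of Theorem 3.2(iii).
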